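# Benign Overfitting with Class-Dependent Noise Stops at Half of the Maximum Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen (2025) found that a two-layer ReLU network can classify by means of memorized class-dependent noise. Their error exponent is proportional to a noise correlation ratio $\Gamma$, does not grow with the sample size $n$, and covers only a long-tailed part of the test distribution. We determine how far this can be improved on the whole distribution, as a function of the margin. For two Gaussian noise classes with weak features and any fixed $\Gamma>1$, benign overfitting is possible at half of the maximum normalized margin and at no larger fraction. At a fraction $\gamma>1/2$, every rotation-equivariant learner, at every width, has test error bounded away from zero. For negligible features, $\gamma<1$ and large $\Gamma$, the optimal error is
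$$\exp\Big(-(1+o(1))\,\frac{\Gamma}{\pi}\Big(\frac{1-\gamma}{2\gamma-1}\Big)^2\Big).$$
At $\gamma=1/2$ the error drops to $e^{-\Omega(n)}$. Gradient descent overshoots the threshold and reaches a fraction of at least $1/\sqrt2$. Once the negative of each input is added to the training set, it lands on $1/2$ and attains exponentially small error.

## 1 Introduction

In feature-noise models of benign overfitting, a network generalizes when it learns a feature strong enough to outweigh the noise it has memorized (Cao et al., 2022; Kou et al., 2023a). Xu and Chen (2025) observed that memorized noise is itself informative when its covariance depends on the class. They measured this information by a noise correlation ratio $\Gamma$. For gradient descent, they stated an error bound $\exp(-cL^2\Gamma)$ on a model-dependent set of "$L$-long-tailed" test points, and a constant lower bound when both $\Gamma$ and the signal-to-noise ratio are small.

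For balanced classes, $\Gamma$ does not depend on the sample size. In their experiments, too, more data does not help a network that relies on the noise alone. Yet each training point carries fresh information about the covariances. This leads to the question:

> *How accurately can an interpolating two-layer network classify from class-dependent noise, and what prevents it from doing better?*

We show that the obstruction is a large margin. Our contributions are as follows.

- **A sharp threshold.** For every fixed $\Gamma>1$, keeping a fixed fraction above $1/2$ of the maximum margin forces constant test error. Half of the maximum margin is compatible with error $e^{-\Omega(n)}$. The lower bound covers all widths and all rotation-equivariant learners. For well-conditioned covariances it covers all networks.
- **The optimal trade-off.** Above the threshold we give lower and upper bounds whose exponents agree as $\Gamma$ grows, including the constant when features are negligible. They require only that the effective dimension exceed $n\log n$.
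- **The position of gradient descent.** Gradient descent ends on the harmful side of the threshold. A sign-flip augmentation places it exactly at the threshold and makes it benign for every $\Gamma>1$.

### 1.1 Related Work

**Class-dependent noise.** Zhang et al. (2026) study private training in a model with class-dependent noise. Ghorbani et al. (2019) and Cohen et al. (2024) study networks that separate Gaussians by their covariances, using the population risk or a sample size proportional to the dimension. Here the sample is much smaller than the dimension, and we constrain the margin of the interpolating network.

**Margins and generalization.** The closest work is that of Glasgow et al. (2022). For linear and XOR problems above a signal threshold, they show that all near-maximum-margin classifiers generalize, while a classifier with half of the maximum margin may fail. Below that threshold they exhibit near-maximum-margin networks that fail. Ardeshir et al. (2023) show that minimum-norm two-layer interpolants learn parities suboptimally. Frei et al. (2023) show that margin-maximizing leaky ReLU networks have linear decision boundaries on nearly orthogonal data. We know of no earlier result that finds the exact fraction of the maximum margin above which all networks fail, or the optimal error beyond that fraction.

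**Techniques.** A bias-free two-layer ReLU network is the sum of a linear and an even function, a restriction studied by Basri et al. (2019). Kou et al. (2023a) prove harmful overfitting for gradient descent by shifting the test noise along a sum of training noise vectors. We use the same direction, but derive its effect from the margin alone, and we add a conditioning step that yields the sharp constant. Our training analysis uses the decomposition of Cao et al. (2022) and the activation-persistence and balancing arguments of Kou et al. (2023a,b). We prove the versions we need.

### 1.2 Notation

Let $\sigma(t)=\max\{t,0\}$, let $\Phi$ be the standard normal distribution function, and let $\nu=\sqrt{2/\pi}$. When $k\in\{1,2\}$ is a class, $j$ denotes the other class. Unless stated otherwise, limits are taken as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one over the training set and the learner's randomness. The terms $o(\cdot)$ and $O(\cdot)$ may depend on fixed parameters, but are uniform over networks, widths, indices and times.

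## 2 Problem Setup

We use the model of Xu and Chen (2025) with two balanced classes and Gaussian noise.

**Data distribution.** Let $u_1,u_2\in\mathbb R^d$ be orthogonal features. Let $A_1,A_2\in\mathbb R^{d\times d}$ satisfy $u_l^\top A_k=0$ for all $k,l$, and put $\Sigma_k=A_kA_k^\top$. An input $x\sim\mathcal D_k$ consists of two patches in random order: the feature $u_k$ and the noise $\xi\sim\mathcal N(0,\Sigma_k)$. The training set has $N$ independent inputs from each class, and $n=2N$. Input $x_i$ has label $y_i$ and noise patch $\xi_i$, and $S_k=\{i:y_i=k\}$.

**Learner model.** A network $W=(w_{k,r})$ of width $m$ has outputs
$$F_k(x)=f_k(x^{(1)})+f_k(x^{(2)}),\qquad f_k(z)=\frac1m\sum_{r=1}^m\sigma(\langle w_{k,r},z\rangle).$$
Its test error is $\mathcal L(W)=\max_k\mathbb P_{x\sim\mathcal D_k}[F_k(x)\le F_j(x)]$. Our lower bounds count only strict errors, so the treatment of ties is immaterial.

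**Margin.** For $i\in S_k$ let $M_i=F_k(x_i)-F_j(x_i)$. Define
$$\|W\|^2=\frac1{2m}\sum_{k,r}\|w_{k,r}\|^2,\qquad \operatorname{mar}(W)=\frac{\min_iM_i}{\|W\|},\qquad \operatorname{rel}(W)=\frac{\operatorname{mar}(W)}{\operatorname{mar}^*},$$
where $\operatorname{mar}^*$ is the supremum of $\operatorname{mar}(W)$ over nonzero networks of all widths.

**Training algorithm.** Gradient descent (GD) minimizes the average cross-entropy loss $\log(1+e^{-M_i})$ with step size $\eta$, using $\sigma'(0)=0$. The initial neurons are independent $\mathcal N(0,\sigma_0^2I)$ vectors. *Mirrored GD* is GD on the $2n$ examples $(x_i,y_i)$ and $(-x_i,y_i)$.

## 3 Main Results

**Condition 3.1.** The parameters vary with $n$ as follows.

(a) $\operatorname{Tr}\Sigma_1=\operatorname{Tr}\Sigma_2=D$ and $\|\Sigma_1\|_F=\|\Sigma_2\|_F=V$. The noise correlation ratio
$$\Gamma=\frac{\|A_1^\top A_1\|_F^2}{\|A_1^\top A_2\|_F^2}=\frac{V^2}{\operatorname{Tr}(\Sigma_1\Sigma_2)}$$
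is a fixed number in $(1,\infty)$.

(b) The effective dimension $R=V^2/\max_k\|\Sigma_k\|_{\rm op}^2$ satisfies $R/(n\log n)\to\infty$.

(c) With $s=V/\sqrt D$, we have $\|u_k\|\le(b+o(1))s$ for a fixed $b\ge0$.

The number $s$ is the typical size of fresh noise along the direction of a training noise patch of the same class. Under (b) and (c), the signal-to-noise ratio of Xu and Chen tends to zero. We are therefore on the noise-correlation axis of their phase diagram.

For an example, take unit features and split their orthogonal complement into two halves of equal dimension. Give $\Sigma_1$ the eigenvalues $1$ and $\lambda\in(0,1)$ on the two halves, and swap them for $\Sigma_2$. Then $\Gamma=(1+\lambda^2)/(2\lambda)$, and Condition 3.1 holds whenever $d/(n\log n)\to\infty$.

**Definition 3.2.** A learner is a randomized map from training sets to networks of arbitrary width. It is *equivariant* if applying an orthogonal matrix to all training patches has the same effect, in distribution, as applying it to all output neurons.

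GD and mirrored GD are equivariant, as are their variants with minibatches, momentum or weight decay.

**Theorem 3.3.** *Assume Condition 3.1, fix $\gamma\in(1/2,1]$, and put*
$$\tau_b=\sqrt\Gamma\;\frac{b+\nu(1-\gamma)}{2\gamma-1}.$$
*There are absolute constants $C_0,c_0>0$ such that each of the following holds w.h.p.*

1. ***Harmful overfitting above one half.***

   (a) *Let $W$ be the output of an equivariant learner, or any network whose neurons lie in the span of the training patches. If $\operatorname{rel}(W)\ge\gamma$, then*
   $$\mathcal L(W)\ge\Phi\Big(-\tau_b-C_0\sqrt{\log(2+\tau_b)}\Big).$$

   (b) *Suppose that $\Sigma_1,\Sigma_2$ have the same range and that their nonzero eigenvalues lie in $[s^2/\kappa,\kappa s^2]$ for a fixed $\kappa\ge1$. Then every network with $\operatorname{rel}(W)\ge\gamma$ satisfies*
   $$\mathcal L(W)\ge\Phi\Big(-\frac{4\sqrt\kappa\,(b+\sqrt\kappa)}{2\gamma-1}\Big).$$

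2. ***A matching construction.*** *If $\gamma<1$, an equivariant learner outputs a network of width $O(n)$ with $\operatorname{rel}(W)=\gamma+o(1)$ and*
   $$\mathcal L(W)\le\Phi\big(-(1-\Gamma^{-1/2})\,\tau_0\big)+o(1).$$

3. ***Benign overfitting at one half.*** *An equivariant learner outputs a network of width at most $2n$ with $\operatorname{rel}(W)=1/2+o(1)$ and*
   $$\mathcal L(W)\le\exp\big(-c_0(1-\Gamma^{-1/2})^2\,n\big).$$

For $b=0$, let $n\to\infty$ and then $\Gamma\to\infty$. Statements 1(a) and 2 both give the error $\exp(-(1+o(1))\tau_0^2/2)$, which is the formula in the abstract.

**Remark 3.4.** Statement 1(a) applies to an arbitrary learner $\mathcal A$ if the distribution is first rotated by a Haar-random orthogonal matrix $Q$ unknown to the learner. Indeed, $\mathcal S\mapsto Q^\top\mathcal A(Q\mathcal S)$ is equivariant. It has the same margin and error as $\mathcal A$ has on the rotated problem.

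We next locate GD relative to the threshold.

**Condition 3.5.** We have $R\ge n^4$, $n^3\le m\le2^n$, $0<\eta\le m/D$ and $0<\sigma_0\le1/(n\sqrt{dD})$. The number of steps $T$ satisfies $\eta DT/(mn)\to\infty$.

**Theorem 3.6.** *Under Conditions 3.1 and 3.5, w.h.p. both algorithms reach training loss $o(1)$, and:*

1. *GD satisfies $\operatorname{rel}(W^{(T)})\ge1/\sqrt2-o(1)$.*
2. *Mirrored GD satisfies $\operatorname{rel}(W^{(T)})=1/2+o(1)$ and $\mathcal L(W^{(T)})\le\exp(-c_0(1-\Gamma^{-1/2})^2n)$.*

The two theorems have the following consequences.

**An exponent linear in $\Gamma$ is optimal at large margin.** The exponent of Xu and Chen for long-tailed data is linear in $\Gamma$ and independent of $n$. At every fixed relative margin in $(1/2,1)$, this order is attainable on the whole distribution, and no equivariant learner improves on it. An exponent that grows with $n$ requires giving up half of the margin, and giving up half suffices.

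**Margin maximization is harmful here.** Global minimizers of the weakly regularized loss approach the maximum margin (Wei et al., 2019). They therefore have constant error, although a network with twice the minimum norm fits the same data with exponentially small error.

## 4 Proof Overview

This section states the main lemmas and explains how they fit together. Complete proofs are in Appendices A–C. Condition 3.1 is assumed throughout. Put
$$\bar\Sigma_k=\Sigma_k/s^2,\qquad e_k=\frac1{\sqrt{ND}}\sum_{i\in S_k}\xi_i .$$
Write $\operatorname{avg}_k$ for the average over the neurons $w$ of class $k$, and define
$$B_k=\operatorname{avg}_k\|w\|,\qquad\theta_k=\operatorname{avg}_k\langle w,e_k\rangle,\qquad\chi_k=f_j(e_k)\ge0 .$$
If $\|W\|=1$, then $B_1^2+B_2^2\le2$, and so $B_1+B_2\le2$.

### 4.1 Proof Sketch of the Lower Bound

Write $\sigma(t)=|t|/2+t/2$. The even part can supply only half of the maximum margin. The rest must come from a slope along $e_k$.

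**Lemma 4.1.** *W.h.p., $\operatorname{mar}^*=(1+o(1))\sqrt{D/N}$, and every $W$ with $\|W\|=1$ and $\operatorname{rel}(W)\ge\gamma$ satisfies*
$$\theta_k-2\chi_k\ge2\gamma-B_k-o(1),\qquad k=1,2 .$$

To an equivariant learner, $e_k$ and $e_j$ look like eigenvectors of $\bar\Sigma_k$ with eigenvalues $1$ and $1/\Gamma$. Such a learner also cannot find directions of larger variance.

**Lemma 4.2.** *Let $W$ be as in Statement 1(a), scaled so that $\|W\|=1$. W.h.p., for all $k,l$,*
$$\operatorname{avg}_l\|\bar\Sigma_k^{1/2}w\|\le B_l+o(1),$$
$$\operatorname{avg}_l|\langle w,\bar\Sigma_ke_k-e_k\rangle|=o(1),\qquad\operatorname{avg}_l|\langle w,\Gamma\bar\Sigma_ke_j-e_j\rangle|=o(1).$$

For intuition, take $B_1=B_2=1$ and $b=0$. Condition the normalized test noise of class $k$ to have negative inner product with $e_k$. This costs a factor of two in probability, and it leaves the correct class an expected lead of at most $\nu(1-\gamma)$. Moving the noise along $e_j$ removes this lead at rate at least $2\gamma-1$. The noise has standard deviation $\Gamma^{-1/2}$ in that direction, so a move of $\tau_0$ standard deviations causes an error.

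### 4.2 Proof Sketch of the Upper Bounds

Call $H\in\{\pm1\}^{m\times N}$ *spread* if $\|H\|_{\rm op}^2\le2m$ and all its column means lie in $[-1/n,1/n]$. Two spread matrices $H_1,H_2$ define a *sign network* with
$$v_{k,r}=\frac1{\sqrt{ND}}\sum_{i\in S_k}H_k(r,i)\,\xi_i,\qquad g_k(z)=\frac1m\sum_r\sigma(\langle v_{k,r},z\rangle).$$

**Lemma 4.3.** *W.h.p., every sign network satisfies the following for all indices.*

(i) $\|v_{k,r}\|=1+o(1)$ *and* $g_k(\xi_i)=\sqrt{D/N}\,\big(\tfrac12\mathbb 1[y_i=k]+o(1)\big)$.

(ii) $\|\bar\Sigma_k^{1/2}v_{k,r}\|=1+o(1)$ *and* $\|\bar\Sigma_k^{1/2}v_{j,r}\|=\Gamma^{-1/2}+o(1)$.

(iii) $\frac1m\sum_r|\langle v_{l,r},\bar\Sigma_k^{1/2}\zeta\rangle|\le2\|\zeta\|/\sqrt N$ *for all* $\zeta\in\mathbb R^d$.

Thus a sign network has half of the maximum margin, and its two outputs on fresh noise concentrate at different values. Mixing its neurons with copies of $e_k$ gives the rest of the trade-off. Mirrored GD finds a sign network by itself, because each neuron keeps the signs it had at initialization.

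**Lemma 4.4.** *Under Condition 3.5, w.h.p. all training margins $M_i$ at time $T$ tend to infinity for both algorithms. Moreover:*

(i) *GD has* $\operatorname{mar}(W^{(T)})\ge(1/\sqrt2-o(1))\sqrt{D/N}$.

(ii) *Mirrored GD has $\operatorname{mar}(W^{(T)})=(1/2+o(1))\sqrt{D/N}$. After a common positive rescaling, its neurons are $v_{k,r}+\phi_{k,r}$, where $(v_{k,r})$ is a sign network and $\|\phi_{k,r}\|+\|\bar\Sigma_l^{1/2}\phi_{k,r}\|=O(n^{-3/4})$ for $l=1,2$.*

## 5 Conclusions

When classification relies on class-dependent noise, benign overfitting is possible up to half of the maximum margin and impossible beyond it. Beyond it, the optimal exponent is linear in the noise correlation ratio, with an explicit constant when features are negligible.

Our results concern two balanced Gaussian classes and the bias-free architecture of Xu and Chen. The absence of biases is used in an essential way. The threshold is exact for every $\Gamma>1$, but the two bounds above it match only as $\Gamma\to\infty$. The exact optimal error at finite $\Gamma$ remains open, as does the exact limiting margin of GD.

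## A Key Lemmas

We use three standard facts about $\zeta\sim\mathcal N(0,I)$.

- **(G1)** For $J\succeq0$, we have $|\zeta^\top J\zeta-\operatorname{Tr}J|\le2\|J\|_F\sqrt t+2\|J\|_{\rm op}t$ with probability at least $1-2e^{-t}$ (Laurent and Massart, 2000).
- **(G2)** An $L$-Lipschitz function of $\zeta$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (Gaussian concentration).
- **(G3)** For every Borel set $\mathcal M$ and vector $v$, $\mathbb P[\zeta\in\mathcal M]\ge\Phi\big(\Phi^{-1}(\mathbb P[\zeta+v\in\mathcal M])-\|v\|\big)$. This is the Neyman–Pearson lemma for a Gaussian shift.

The inequalities $V^2\le\|\Sigma_k\|_{\rm op}D$, $D\le\sqrt d\,V$ and $V^2\le d\|\Sigma_k\|_{\rm op}^2$ give
$$\frac VD\le\frac1{\sqrt R},\qquad\frac{\|\Sigma_k\|_{\rm op}}D\le\frac1R,\qquad d\ge R,\tag{1}$$
$$\operatorname{Tr}\bar\Sigma_k=\|\bar\Sigma_k\|_F^2\le d,\qquad\|\bar\Sigma_k\|_{\rm op}\le\sqrt{d/R}.\tag{2}$$

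Let $X=D^{-1/2}[\xi_1,\dots,\xi_n]$, and let $X_k$ consist of the columns indexed by $S_k$. Let $\Omega_k$ be the diagonal matrix with entries $1$ on $S_k$ and $1/\Gamma$ on $S_j$. Then $e_k=X\mathbf 1_k$, where $\mathbf 1_k$ is the indicator vector of $S_k$ divided by $\sqrt N$.

**Lemma A.1.** *There is $\epsilon_n=O(\sqrt{n\log n/R})$ such that w.h.p., for all $k,i$,*
$$\|X^\top X-I\|_{\rm op}\le\epsilon_n,\qquad\|X^\top\bar\Sigma_kX-\Omega_k\|_{\rm op}\le\epsilon_n,\qquad\Big|\sqrt{N/D}\,\langle e_k,\xi_i\rangle-\mathbb 1[y_i=k]\Big|\le\epsilon_n .$$

*Proof.* For a unit vector $\alpha\in\mathbb R^n$, we have $X\alpha\sim\mathcal N(0,\Sigma_\alpha/D)$, where $\Sigma_\alpha=\sum_i\alpha_i^2\Sigma_{y_i}$. For $P\in\{I,\bar\Sigma_1,\bar\Sigma_2\}$, the variable $\alpha^\top X^\top PX\alpha$ is a Gaussian quadratic form with matrix $J=\Sigma_\alpha^{1/2}P\Sigma_\alpha^{1/2}/D$. Its mean is $1$ for $P=I$ and $\alpha^\top\Omega_k\alpha$ for $P=\bar\Sigma_k$.

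By (1) and the definition of $R$, we have $\|J\|_F\le R^{-1/2}$ and $\|J\|_{\rm op}\le1/R$ in each case. Apply (G1) with $t=3n$ on a $1/4$-net of the sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net (Vershynin, 2018, Section 4.4). This proves the first two bounds.

For the third, $\sqrt{N/D}\langle e_k,\xi_i\rangle=D^{-1}\sum_{i'\in S_k}\langle\xi_{i'},\xi_i\rangle$. The first bound controls the term $i'=i$. Given $\xi_i$ with $\|\xi_i\|^2\le2D$, the other terms sum to a centered Gaussian of variance at most $2N/R$. A union bound over $i$ and $k$ finishes the proof. ∎

From now on we work on the event of Lemma A.1.

**Proof of Lemma 4.2.** Let $\mathcal V$ be the span of the training patches. Each $v\in\mathcal V$ has the form $X\alpha+u$ with $u\in\operatorname{span}(u_1,u_2)$ and $\|\alpha\|\le(1+o(1))\|v\|$. Since $\bar\Sigma_ku=0$ and $\Omega_k\preceq I$, Lemma A.1 gives $\|\bar\Sigma_k^{1/2}v\|\le(1+o(1))\|v\|$. Since $\Omega_k\mathbf 1_k=\mathbf 1_k$ and $\Gamma\Omega_k\mathbf 1_j=\mathbf 1_j$, it also gives
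$$\langle v,\bar\Sigma_ke_k-e_k\rangle=o(\|v\|),\qquad\langle v,\Gamma\bar\Sigma_ke_j-e_j\rangle=o(\|v\|).$$
This proves the lemma simultaneously for all networks with neurons in $\mathcal V$.

Now consider an equivariant learner. Given the data, let $Q$ be an independent Haar-random orthogonal map that fixes $\mathcal V$ pointwise. Then $QW$ and $W$ have the same conditional law, so it suffices to prove the claim for $QW$.

Condition on the data and on $W$. Write a neuron as $w=v+w^\perp$ with $v\in\mathcal V$ and $w^\perp\perp\mathcal V$. Then $Qw=v+\|w^\perp\|\omega$, where $\omega$ is uniform on the unit sphere of $\mathcal V^\perp$. This space has dimension $d'\ge d-n-2=(1-o(1))d$. By (2), for each fixed vector $v'$,
$$\mathbb E|\langle\omega,\bar\Sigma_kv'\rangle|\le\frac{\|\bar\Sigma_kv'\|}{\sqrt{d'}}=O\Big(\frac{\|v'\|}{\sqrt R}\Big).\tag{3}$$
Also by (2), the variable $\omega^\top\bar\Sigma_k\omega$ has mean at most $d/d'$ and variance at most $2\|\bar\Sigma_k\|_F^2/d'^2=o(1)$.

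Taking $v'=e_k$ and $v'=e_j$ in (3) shows that the two inner products in the lemma, evaluated at $Qw$, have expected absolute value $o(\|w\|)$. Next,
$$\|\bar\Sigma_k^{1/2}Qw\|^2=\|\bar\Sigma_k^{1/2}v\|^2+2\|w^\perp\|\langle\omega,\bar\Sigma_kv\rangle+\|w^\perp\|^2\,\omega^\top\bar\Sigma_k\omega .$$
Taking $v'=v$ in (3) gives $\mathbb E(\|\bar\Sigma_k^{1/2}Qw\|^2-\|w\|^2)_+=o(\|w\|^2)$. Hence $\mathbb E(\|\bar\Sigma_k^{1/2}Qw\|-\|w\|)_+=o(\|w\|)$. Average over the neurons and apply Markov's inequality. No independence between neurons is needed. ∎

**Proof of Lemma 4.3.** Each $v_{k,r}$ equals $X\alpha$ for a unit vector $\alpha$ supported on $S_k$. Lemma A.1 therefore gives (ii) and the norm in (i). For $\alpha'\in\mathbb R^N$, Cauchy–Schwarz gives
$$\frac{\|H_l\alpha'\|_1}{m\sqrt N}\le\sqrt{2/N}\,\|\alpha'\|.\tag{4}$$
Take $\alpha'=X_l^\top\bar\Sigma_k^{1/2}\zeta$ and use $\|X^\top\bar\Sigma_k^{1/2}\|_{\rm op}\le1+o(1)$. This proves (iii).

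By (4), $g_k(z)$ is a $\sqrt{2/N}$-Lipschitz function of $X_k^\top z$. The vector $X_k^\top\xi_i/\sqrt D$ is within $\epsilon_n$ of the $i$th basis vector if $i\in S_k$, and within $\epsilon_n$ of zero otherwise. A fraction $1/2+o(1)$ of each column of $H_k$ is positive, so (i) follows. ∎

**Lemma A.2.** *Let $Y\ge0$, and let $G$ be a centered Gaussian variable, with arbitrary dependence between them. If $L>0$, $\epsilon\in(0,1)$ and $\mathbb EY\le(1-\epsilon)L$, then $\mathbb P[Y-G<L]\ge\epsilon^2/101$.*

*Proof.* Scale so that $L=1$, and let $\mathcal E=\{Y-G<1\}$. Then
$$\epsilon\le\mathbb E[1+G-Y]\le\mathbb E[(1+G)\mathbb 1_{\mathcal E}]\le\sqrt{(1+\operatorname{Var}G)\,\mathbb P[\mathcal E]}.$$
This suffices if $\operatorname{Var}G\le100$. Otherwise $\mathbb P[G>3]\ge\Phi(-0.3)>0.38$, while $\mathbb P[Y<4]\ge3/4$. Hence $\mathbb P[\mathcal E]\ge0.13$. ∎

## B Margin and Training Analysis

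### B.1 Proof of Lemma 4.1

Let $\|W\|=1$. The identity $\sigma(t)=(|t|+t)/2$, Cauchy–Schwarz and $\|X\|_{\rm op}\le1+o(1)$ give
$$\frac1N\sum_{i\in S_k}f_k(\xi_i)\le\sqrt{\frac DN}\Big(\frac{B_k+\theta_k}2+o(1)\Big).$$
Since $f_j$ is convex and positively homogeneous, $\frac1N\sum_{i\in S_k}f_j(\xi_i)\ge\sqrt{D/N}\,\chi_k$. The feature patch contributes $O(s)$ to each margin, and $s=o(\sqrt{D/N})$ by (1). Bounding the smallest margin by the average over $S_k$ yields
$$\operatorname{mar}(W)\le\sqrt{\frac DN}\Big(\frac{B_k+\theta_k-2\chi_k}2+o(1)\Big).\tag{5}$$

We have $\theta_k\le(1+o(1))B_k$ and $\min_kB_k\le1$. Thus $\operatorname{mar}^*\le(1+o(1))\sqrt{D/N}$. By Lemma A.1, the network with $w_{k,r}=e_k$ attains this value up to a factor $1+o(1)$. Substituting into (5) proves the lemma. ∎

### B.2 Proof of Lemma 4.4

We treat both algorithms together. Let $\mathcal I=[n]$ for GD and $\mathcal I=\{\pm1,\dots,\pm n\}$ for mirrored GD, with $x_{-i}=-x_i$ and $y_{-i}=y_i$. Put
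$$\beta=\frac{\eta D}{m|\mathcal I|}\le\frac1n,\qquad\ell_i^{(t)}=\frac1{1+e^{M_i^{(t)}}},\qquad\lambda_i^{(t)}=\beta\sum_{t'<t}\ell_i^{(t')},\qquad\Lambda^{(t)}=\max_{i\in\mathcal I}\lambda_i^{(t)} .$$
Let $\delta=n^{-3/4}$ and $\Delta^{(t)}=\delta(1+\Lambda^{(t)})$. Both $\Lambda$ and $\Delta$ are nondecreasing in $t$. We omit the time index when it is clear.

**Initialization.** By (G2), (1), (2) and $m\le2^n$, w.h.p. every initial neuron satisfies
$$\|w^{(0)}\|,\ \|\bar\Sigma_l^{1/2}w^{(0)}\|\le2\sigma_0\sqrt d\le\frac2{n\sqrt D}.$$
Indeed, each of these bounds fails with probability at most $e^{-R/2}$. In particular, $|\langle w^{(0)},\xi_i\rangle|\le3/n$.

For $i\in S_k$ let $H_k(r,i)=\operatorname{sign}\langle w_{k,r}^{(0)},\xi_i\rangle$. Given the data, the rows of $H_k$ are independent and its entries have mean zero. The product of two distinct entries of a row has mean $\frac2\pi\arcsin\cos\angle(\xi_i,\xi_{i'})=O(\epsilon_n)=o(1/n)$. By Hoeffding's inequality and $m\ge n^3$, w.h.p. all column means of $H_k$ and all off-diagonal entries of $H_k^\top H_k/m$ lie in $[-1/n,1/n]$. Thus $H_1$ and $H_2$ are spread. The rest of the proof is deterministic.

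**Decomposition.** In one step, each patch of $x_i$ that activates $w_{k,r}$ is added to it with coefficient $\beta\ell_i/D$ if $y_i=k$, and with coefficient $-\beta\ell_i/D$ otherwise. Hence
$$w_{k,r}^{(t)}=w_{k,r}^{(0)}+\frac1D\sum_{i=1}^n\rho_{k,r,i}^{(t)}\,\xi_i+\tilde u_{k,r}^{(t)},\qquad|\rho_{k,r,i}|\le\Lambda .$$
Here $\tilde u_{k,r}\in\operatorname{span}(u_1,u_2)$ has norm $O(n\Lambda s/D)=O(\Lambda/(n\sqrt D))$, because $s/\sqrt D\le n^{-2}$. For mirrored GD, $\rho_{k,r,i}$ collects the contributions of both $i$ and $-i$, and we set $\rho_{k,r,-i}=-\rho_{k,r,i}$. Since $\sqrt n\,\epsilon_n\le\delta$ for large $n$, Lemma A.1 gives
$$\big|\langle w_{k,r}^{(t)}-w_{k,r}^{(0)},\xi_i\rangle-\rho_{k,r,i}^{(t)}\big|\le\delta\Lambda^{(t)},\qquad i\in\mathcal I.\tag{6}$$

**Step 1: coefficients of the other class stay small.** Let $y_i\ne k$. The coefficient $\rho_{k,r,i}$ decreases only when $\langle w_{k,r},\xi_i\rangle>0$, and then by at most $\beta$. By (6), this requires $\rho_{k,r,i}>-\delta\Lambda-3/n$. The coefficient never increases under GD. Under mirrored GD, the same argument applied to $-i$ bounds it from above. So $|\rho_{k,r,i}|\le\delta\Lambda+4/n$ at all times.

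The feature patches contribute $O(n^{-3}(1+\Lambda))$ to each margin. Therefore, for a constant $C_1$,
$$|M_i-\bar\rho_i|\le C_1\Delta,\qquad\text{where }\bar\rho_i=\frac1m\sum_r\sigma(\rho_{y_i,r,i})\in[0,\lambda_i].\tag{7}$$

If $\Lambda^{(t)}\le L$ for a constant $L$, then (7) bounds all earlier margins. So there is $c(L)>0$ with
$$\lambda_i^{(t)}\ge c(L)\,\beta t\ge c(L)\,\Lambda^{(t)}.\tag{8}$$
As $\beta T\to\infty$, it follows that $\Lambda^{(T)}\to\infty$.

**Step 2: activations persist and margins balance.** We show by induction on $t$ that a neuron of class $y_i$ that is active on $\xi_i$ at time $0$ is active on it at time $t$. Suppose this holds at all times before $t$.

For mirrored GD, each neuron of class $y_i$ has then been active on exactly one of $\pm\xi_i$ throughout. So $\rho_{y_i,r,i}$ equals $\lambda_i$ or $-\lambda_{-i}$, according to the initial sign. For both algorithms, each of the first $t$ increments of $\bar\rho_i$ therefore lies in
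$$\big[(\tfrac12-\tfrac1n)\beta\ell_i,\ \beta\ell_i\big].\tag{9}$$

Suppose that $\bar\rho_i-\bar\rho_{i'}\ge2+2C_1\Delta$ at one of these steps. Then (7) gives $M_i\ge\max\{M_{i'},0\}+2$, so $\ell_i/\ell_{i'}\le2e^{-2}<1/3$. By (9), the difference does not grow in that step. In any other step it grows by at most $\beta$. Consequently, at time $t$,
$$\bar\rho_i-\bar\rho_{i'}\le3+2C_1\Delta\qquad\text{for all }i,i'\in\mathcal I.\tag{10}$$

By (9) and (10), $\lambda_i\ge\bar\rho_i\ge\Lambda/3-3-2C_1\Delta\ge\Lambda/4-4$ for large $n$. This is at least $\Lambda/8$ when $\Lambda\ge32$. When $\Lambda\le32$, we use (8). In both cases $\lambda_i\ge c\Lambda$ for a constant $c>0$. For an initially active neuron, (6) now gives
$$\langle w^{(t)},\xi_i\rangle\ge\langle w^{(0)},\xi_i\rangle+(c-\delta)\Lambda>0 .$$
This completes the induction, so (9) and (10) hold at all times.

**Step 3: the network at time $T$.** Let $\bar\rho=\max_i\bar\rho_i\in[\Lambda/3,\Lambda]$. Since $\Lambda\to\infty$, (7) and (10) give $M_i=(1+o(1))\bar\rho\to\infty$ for all $i$. By Step 1, Lemma A.1 and the bounds on $w^{(0)}$ and $\tilde u$,
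$$w_{k,r}=\frac1D\sum_{i\in S_k}\rho_{k,r,i}\,\xi_i+\psi_{k,r},\qquad\|\psi_{k,r}\|+\|\bar\Sigma_l^{1/2}\psi_{k,r}\|=O\big(\delta\Lambda\sqrt{N/D}\big).\tag{11}$$

For GD and $i\in S_k$, (9) gives $0\le\rho_{k,r,i}\le\lambda_i\le(2+o(1))\bar\rho$. Therefore
$$\frac1m\sum_r\rho_{k,r,i}^2\le\lambda_i\bar\rho_i\le(2+o(1))\bar\rho^2 .$$
With (11), this yields $\|W\|\le(\sqrt2+o(1))\,\bar\rho\sqrt{N/D}$, which proves (i).

For mirrored GD, (7) and the bound on the column means give $M_i=\lambda_i/2+O(\Delta)$ at all times. Whenever $\lambda_i-\lambda_{i'}$ exceeds a sufficiently large constant multiple of $\Delta$, we thus have $\ell_i\le\ell_{i'}$, and the difference does not grow. Otherwise it grows by at most $\beta\le\Delta$. So $\lambda_i=(1+O(\delta))\Lambda$ for all $i\in\mathcal I$ at time $T$.

It follows that $\rho_{k,r,i}=\Lambda\,(H_k(r,i)+O(\delta))$ for $i\in S_k$. Multiplying (11) by $\Lambda^{-1}\sqrt{D/N}$ and using Lemma A.1 gives the representation in (ii). Finally, $\|W\|=(1+o(1))\Lambda\sqrt{N/D}$ and $M_i=(1/2+o(1))\Lambda$, which gives the stated margin. ∎

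## C Test Loss Analysis

In this appendix the training set and the network are fixed. For a test point of class $k$, write $z=\xi/s=\bar\Sigma_k^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I)$. Since $f_j(u_k)\ge0$, the point is strictly misclassified whenever $z$ lies in
$$\mathcal M_k=\{z:\ f_k(u_k)/s+f_k(z)-f_j(z)<0\}.$$
We repeatedly use that $f_1$ and $f_2$ are positively homogeneous and subadditive.

### C.1 Proof of Statement 1(a) in Theorem 3.3

Scale so that $\|W\|=1$, and write $\tau=\tau_b$. Fix a class $k$ for now.

**Conditioning.** Put
$$Z=\frac{\langle e_k,z\rangle}{\sqrt{e_k^\top\bar\Sigma_ke_k}},\qquad a=\frac{\bar\Sigma_ke_k}{\sqrt{e_k^\top\bar\Sigma_ke_k}},\qquad h=\Gamma\bar\Sigma_ke_j .$$
Then $Z$ is standard normal, and $z'=z-Za$ is a centered Gaussian vector independent of $Z$. The vector $z^-=z'-|Z|a$ has the law of $z$ given $Z<0$. By Lemma A.1, $e_k^\top\bar\Sigma_ke_k=1+o(1)$. So Lemma 4.2 gives
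$$\operatorname{avg}_l|\langle w,a-e_k\rangle|=o(1),\qquad\operatorname{avg}_l|\langle w,h-e_j\rangle|=o(1),\qquad l=1,2.\tag{12}$$

By the symmetry $z\mapsto-z$, conditioning on $Z<0$ does not change the mean of $|\langle w,z\rangle|$. Hence
$$\mathbb Ef_k(z^-)=\frac\nu2\operatorname{avg}_k\Big(\|\bar\Sigma_k^{1/2}w\|-\langle w,a\rangle\Big)\le\frac\nu2(B_k-\theta_k)+o(1).\tag{13}$$

**Shifting.** Let $p=\operatorname{avg}_j\big(w\,\mathbb 1[\langle w,h\rangle>0]\big)$. Then $f_j(v)\ge\langle p,v\rangle$ for every $v$, with equality at $v=h$. For $t>0$, it follows that
$$f_j(z^-+th)\ge tf_j(h)-|Z|f_j(a)+\langle p,z'\rangle .$$
Also $f_k(z^-+th)\le f_k(z^-)+tf_k(h)$. Define
$$Y_k=\frac{f_k(u_k)}s+f_k(z^-)+|Z|f_j(a),\qquad G_k=\langle p,z'\rangle,\qquad q_k=f_j(h)-f_k(h).$$
Then $Y_k\ge0$, the variable $G_k$ is a centered Gaussian, and
$$Y_k-G_k<tq_k\quad\Longrightarrow\quad z^-+th\in\mathcal M_k.\tag{14}$$

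By (12), (13) and Lemma 4.1,
$$\mathbb EY_k\le bB_k+\frac\nu2(B_k-\theta_k+2\chi_k)+o(1)\le bB_k+\nu(B_k-\gamma)+o(1),$$
$$q_k\ge\theta_j-\chi_j-o(1)\ge2\gamma-B_j-o(1).$$

**Choosing the class.** Set $t=(\tau+1)/\sqrt\Gamma$ and $\epsilon=1/(2\tau+2)$, so that $(1-\epsilon)t=(\tau+\frac12)/\sqrt\Gamma$. Sum the last two estimates over $k$ and use $B_1+B_2\le2$. This gives
$$\sum_k\big[(1-\epsilon)tq_k-\mathbb EY_k\big]\ge2\Big[\frac{(\tau+\frac12)(2\gamma-1)}{\sqrt\Gamma}-b-\nu(1-\gamma)\Big]-o(1)=\frac{2\gamma-1}{\sqrt\Gamma}-o(1).$$
The right side is positive for large $n$. So some class $k$ has $\mathbb EY_k<(1-\epsilon)tq_k$, and in particular $q_k>0$. For this class, Lemma A.2, (14) and $\mathbb P[Z<0]=1/2$ give
$$\mathbb P[z+th\in\mathcal M_k]\ge\epsilon^2/202 .$$

**Removing the shift.** We have $z+th=\bar\Sigma_k^{1/2}(\zeta+v)$ with $v=t\Gamma\bar\Sigma_k^{1/2}e_j$. By Lemma A.1,
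$$\|v\|=t\Gamma\sqrt{1/\Gamma+o(1)}=\tau+1+o(1).$$
Apply (G3), together with $\Phi^{-1}(x)\ge-\sqrt{2\log(1/x)}$. For large $n$ we obtain
$$\mathbb P[z\in\mathcal M_k]\ge\Phi\Big(-\tau-2-\sqrt{2\log\big(808(\tau+1)^2\big)}\Big).$$
This is the claimed bound for a suitable absolute constant $C_0$. ∎

### C.2 Proof of Statement 1(b) in Theorem 3.3

Scale so that $\|W\|=1$, and name the classes so that $B_j\le1$. Lemma 4.1 gives $q=f_j(e_j)-f_k(e_j)\ge2\gamma-1-o(1)$. Let
$$Y=f_k(u_k)/s+f_k(z)+f_j(-z).$$
By subadditivity, $Y<tq$ implies $z+te_j\in\mathcal M_k$.

Since $\|\bar\Sigma_k\|_{\rm op}\le\kappa$, we have $\mathbb EY\le\sqrt2\,b+\nu\sqrt\kappa+o(1)$. Take $t=3(b+\sqrt\kappa)/(2\gamma-1)$. For large $n$ we have $\mathbb EY<tq/2$, so Markov's inequality gives $\mathbb P[z+te_j\in\mathcal M_k]\ge1/2$.

The vector $e_j$ lies in the range of $\bar\Sigma_k$. Hence $te_j=\bar\Sigma_k^{1/2}v$ for some $v$ with $\|v\|\le(1+o(1))t\sqrt\kappa$. Now (G3) proves the claim. Only Lemmas A.1 and 4.1 were used, so the bound holds for all networks simultaneously. ∎

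### C.3 Proof of Statements 2 and 3 in Theorem 3.3

Let $m_0\in[N,2N)$ be a power of two. Take $N$ columns of the Sylvester–Hadamard matrix of order $m_0$, and stack this block on its negative. The resulting matrix $H$ has zero column means and $H^\top H=2m_0I$, so it is spread. Consider the sign network with $H_1=H_2=H$. Its width is $2m_0<2n$.

A learner can build this network equivariantly, since the noise patch is the longer patch of each training input and the overall scale is irrelevant. All its neurons are orthogonal to the features.

**Statement 3.** Lemmas 4.1 and 4.3(i) give relative margin $1/2+o(1)$. By Lemma 4.3(ii),
$$\mathbb E[g_k(z)-g_j(z)]=\frac\nu2\big(1-\Gamma^{-1/2}\big)+o(1).\tag{15}$$
By Lemma 4.3(iii), this difference is a $4/\sqrt N$-Lipschitz function of $\zeta$. The error bound follows from (G2).

**Statement 2.** Add copies of $e_k$ to the neurons of class $k$ until the width is $m=\lceil m_0/(1-\gamma)\rceil$. Then
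$$f_k=\vartheta\,\sigma(\langle e_k,\cdot\rangle)+(1-\vartheta)g_k,\qquad\vartheta=1-\frac{2m_0}m=2\gamma-1+o(1).$$
All neurons have norm $1+o(1)$. By Lemmas A.1, 4.1 and 4.3(i), the relative margin is $\vartheta+(1-\vartheta)/2+o(1)=\gamma+o(1)$.

An error on class $k$ implies
$$\vartheta\,\sigma(\langle e_j,z\rangle)\ge(1-\vartheta)\big(g_k(z)-g_j(z)\big).$$
By (15) and (G2), the right side converges in probability to $\nu(1-\gamma)(1-\Gamma^{-1/2})>0$. The variable $\langle e_j,z\rangle$ is a centered Gaussian with variance $1/\Gamma+o(1)$. The error is therefore at most $\Phi(-(1-\Gamma^{-1/2})\tau_0)+o(1)$. ∎

### C.4 Proof of Theorem 3.6

The claims about the training loss and the relative margins follow from Lemmas 4.1 and 4.4. It remains to bound the test error of mirrored GD.

Rescale the network as in Lemma 4.4(ii). Since $v_{l,r}\perp u_k$, the feature patch contributes $O(n^{-3/4})$ to $(F_k-F_j)/s$. The vectors $\phi_{l,r}$ change the mean (15) by $O(n^{-3/4})$, and they add $O(n^{-3/4})\|\zeta\|$ to the bound in Lemma 4.3(iii).

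Thus, for large $n$, the function $(F_k-F_j)/s$ is $5/\sqrt N$-Lipschitz in $\zeta$ and has mean $\frac\nu2(1-\Gamma^{-1/2})+o(1)$. By (G2), it is nonpositive with probability at most $\exp(-c_0(1-\Gamma^{-1/2})^2n)$. ∎
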